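# Between Improvement and Optimality: Termination Improvement that Reinvests Its Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The termination improvement theorem of Sutton, Precup, and Singh (1998) says that an agent who knows the option values $Q^\mu$ of a policy $\mu$ loses nothing by interrupting an option when starting afresh is valued more highly. The gain, however, can be an arbitrarily small part of what interruption could achieve. We show that the same knowledge suffices to obtain almost all of it. We give an interruption rule that is told $Q^\mu$ but has no model of the environment. It keeps the guarantee $V\ge V^\mu$ in every finite MDP, with no slack and no probability of failure. If $\mu$ has recurrence time $D$ and the MDP has $N$ possible transitions, the rule also secures a fraction $1-\tilde O\big(D\sqrt{N(1-\gamma)}\big)$ of the largest possible gain. This holds for semi-Markov options, and the fraction depends on neither the rewards nor the number of options. We prove that the rate is the best possible up to logarithmic factors, even among rules that are allowed to be unsafe.

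## 1. Departing from a Routine

Consider a courier who has long followed one routine and knows what each part of it is worth. Sometimes she sees that dropping her current errand will save ten minutes, and she drops it. Other departures look bad when judged by the routine, although they might lead to much better ways of working. She cannot know without trying, and she has promised never to do worse than the routine. But once she has saved ten minutes, she can risk ten minutes. If her experiments teach her enough, a small saving may pay for the discovery of the best way to work.

In this paper we apply this reasoning to temporally extended actions, or *options*. We seek a way of interrupting the options of a policy $\mu$ that is:

**Safe.** Its value should be at least $V^\mu$ from every starting state, whatever the environment turns out to be.

**Modest in its knowledge.** It should be given the options, the policy, and $Q^\mu$. It should not need a model, a simulator, or the values of other policies.

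**Nearly complete.** Over a long horizon it should gain almost as much as an agent who knows the environment and interrupts optimally.

The termination improvement theorem (Sutton, Precup, and Singh, 1998, Theorem 2), which generalizes an observation of Kaelbling (1993), meets the first two criteria. So do its counterparts for average reward (Wan, Naik, and Sutton, 2021) and for switching among policies (Barreto et al., 2017). Larger gains have been obtained from more knowledge. Thakoor et al. (2022) use additional predictive models. Mann, Mankowitz, and Mannor (2014) show that repeated interruption can converge to optimal options, but the values must be recomputed as the options change.

Optimistic learning needs no model and approaches optimal performance (Jaksch, Ortner, and Auer, 2010), but it may do worse than $\mu$. Conservative learning limits the damage (Wu et al., 2016; Garcelon et al., 2020). It promises, with high probability, a fraction $1-\alpha$ of the baseline's reward, and the slack $\alpha>0$ pays for exploration. We know of no earlier result that meets all three criteria.

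## 2. Between Improvement and Optimality

Let $V^\sharp$ be the best value attainable by interruption. The termination improvement theorem states that $V^{\mu'}-V^\mu\ge0$. From the same knowledge we construct a rule $\nu$ with

$$V^\nu-V^\mu\;\ge\;\max\{0,\,1-\varepsilon\}\,(V^\sharp-V^\mu),\qquad \varepsilon=\tilde O\big(D\sqrt{N(1-\gamma)}\big).$$

The error is relative to the available gain. The bound thus remains meaningful when that gain is tiny compared with the rewards or their noise, where an additive regret bound would not even show that $\nu$ is as good as $\mu$.

The idea of risking only what has already been won comes from safe opponent exploitation in repeated games (Ganzfried and Sandholm, 2015) and from the budgets of conservative learning. Optimistic planning, and bounding the range of optimistic values by travel times, are due to Jaksch et al. (2010). Dai and Walter (2019) measure travel by the reward forgone. Our use of variances and of the number of successor states follows Fruit, Pirotta, and Lazaric (2020). What we add is that $Q^\mu$ lets the budget be kept exactly, and that the cost of learning is proportional to the largest gain visible in $Q^\mu$. That gain therefore pays for learning in a time independent of the rewards.

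Section 3 sets up the framework. Section 4 weakens the hypothesis of the termination improvement theorem, Section 5 strengthens its conclusion, and Section 6 shows that the result is nearly tight.

## 3. Options and Interruption Rules

We consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, bounded rewards, transition probabilities $p^a_{ss'}$, and discount rate $\gamma\in(0,1)$. Let $N$ be the number of triples $(s,a,s')$ with $p^a_{ss'}>0$, and put

$$H=\frac1{1-\gamma},\qquad L=6\ln\big(2|\mathcal S||\mathcal A|H\big).$$

We are given a countable set of semi-Markov options. The policy and termination condition of an option may depend on the history $h$ of states and actions since it began. A Markov policy $\mu$ draws a new option from $\mu(s,\cdot)$ whenever the last one terminates.

At each time the agent is at a *point* $x_t$. The point is $(h,o)$ if option $o$ has run with history $h$ and has not terminated by itself. It is just the state $s$ if no option is running. The value of letting $\mu$ carry on is

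$$U(h,o)=Q^\mu(h,o),\qquad U(s)=V^\mu(s).$$

Each state $s$ has a finite *menu* of distributions over options, one of which is $\mu(s,\cdot)$. At each point the agent makes a *move*. It may *pass*, letting $\mu$ carry on, or it may drop any running option and draw a new one from a menu entry $m$. One action is then taken. The *gap* of a move at a point $x$ with current state $s$ is

$$\Delta(x,\text{pass})=0,\qquad \Delta(x,m)=\sum_o m(o)Q^\mu(s,o)-U(x).$$

In the setting of Sutton, Precup, and Singh the menu contains only $\mu(s,\cdot)$, and the gap of an interruption is $V^\mu(s)-Q^\mu(h,o)$. Larger menus allow switching to a chosen option.

A *rule* $\nu$ chooses moves $m_t$, possibly at random, from everything observed so far. Its value is $V^\nu$, and $V^\sharp=\sup_\nu V^\nu$. If the menus offer all primitive actions, then $V^\sharp$ is the optimal value function of the MDP.

## 4. Solvent Interruption

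Let $g_t=\Delta(x_t,m_t)$, and define the *balance* $B_T=\sum_{t<T}g_t$. An agent who knows $Q^\mu$ knows its balance exactly, however noisy the rewards are. We call a rule *solvent* if its balance is never negative.

**Theorem 1 (Solvent Improvement)** *For any rule $\nu$ and starting state $s$,*

$$V^\nu(s)-V^\mu(s)=E\Big\{\sum_{t\ge0}\gamma^tg_t\Big\}=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}E\{B_T\}.\tag{1}$$

*Hence a solvent rule has $V^\nu(s)\ge V^\mu(s)$. The inequality is strict if its balance becomes positive with non-zero probability.*

**Proof:** By the definition of $U$, the expectation of $r_{t+1}+\gamma U(x_{t+1})$, given the past and the move $m_t$, is $U(x_t)+g_t$. Multiply by $\gamma^t$, take expectations, and sum over $t$. The terms in $U$ telescope to give the first equality. The second follows by exchanging sums, since $(1-\gamma)\sum_{T>t}\gamma^{T-1}=\gamma^t$. $\diamond$

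The first equality is the performance difference identity (Kakade and Langford, 2002). For $\gamma<1$, both parts of the termination improvement theorem are the special case in which every interruption has a positive gap. Theorem 1 also permits interruptions with negative gaps, provided earlier ones have paid for them.

## 5. Reinvestment

We now describe how to spend the balance. Let $\Delta^*=\sup_{x,m}\Delta(x,m)\ge0$, and let $\mathcal S_+$ be the set of states at which some point has a move with positive gap. Define

$$X_*=\{x:\max_m\Delta(x,m)\ge\Delta^*/2\},\qquad X_s=\{x\text{ with current state }s:\;U(x)\le V^\mu(s)\}.$$

We say that $\mu$ has *recurrence time* $D\ge1$ if, from every point, it enters each of the sets $X_*$ and $X_s$, $s\in\mathcal S_+$, within $D$ steps in expectation. Note that $X_s$ is entered whenever an option terminates in $s$. If all options are primitive, any bound $D\ge1$ on the expected travel times between states under $\mu$ will serve. The rule will not need to know $D$ or $N$.

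For two distributions write $d(q,q')=\sum_y\big(\sqrt{q(y)}-\sqrt{q'(y)}\big)^2$, which is at most 2. The agent keeps a set $C(s,a)$ of plausible next-state distributions. If $a$ has never been taken in $s$, every distribution is plausible. Otherwise, let $\bar n$ be the largest power of two not exceeding the number of times it has been taken. Let $\hat p$ be the empirical distribution of the first $\bar n$ outcomes, and let $k$ be the size of its support. Then

$$C(s,a)=\{q:\;d(q,\hat p)\le kL/\bar n\}.$$

Let $\mathcal P(x,m)$ be the set of distributions of the next point that can be produced as follows. Draw the option $o$ and action $a$ as move $m$ prescribes. Draw the next state from a member of $C(s,a)$, whose choice may depend on $o$. Then apply the option's termination condition. The *optimistic gain* $W$ is the bounded solution of

$$W(x)=\max_m\Big[\Delta(x,m)+\gamma\max_{\tilde P\in\mathcal P(x,m)}\tilde PW\Big],\tag{2}$$

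where $\tilde PW$ is the expectation of $W$ under $\tilde P$. The right-hand side is a $\gamma$-contraction, and the maxima are attained because the sets $C(s,a)$ are compact.

The *reinvestment rule* has three modes.

1. *Opening.* Pass until some move has a positive gap, make that move, and begin planning.
2. *Planning.* Make a move that attains the maximum in (2), provided it leaves the balance non-negative.
3. *Saving.* On the $j$th occasion that this proviso fails, make $2^j$ *trips* instead, and then return to planning. A trip consists of passing until the point is in $X_*$ and then making a move with gap at least $\Delta^*/2$.

**Theorem 2 (Near-Optimal Termination Improvement)** *For any finite MDP, any options and menus as above, and any Markov policy $\mu$, the reinvestment rule $\nu$ has the following properties at every state $s$.*

1. *$V^\nu(s)\ge V^\mu(s)$. The inequality is strict if $\mu$, started in $s$, has a non-zero probability of reaching a point at which some move has a positive gap.*
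2. *If $\mu$ has recurrence time $D$, then*
$$V^\nu(s)-V^\mu(s)\ge(1-\varepsilon)\big(V^\sharp(s)-V^\mu(s)\big),\qquad \varepsilon=800\,DL\sqrt{N(1-\gamma)}.$$

**Proof:** The rule is solvent by construction, and its opening move makes the balance positive. Part 1 thus follows from Theorem 1.

Part 2 follows from part 1 if $\varepsilon\ge1$. It also does so if $\Delta^*=0$, since then $V^\sharp=V^\mu$ by (1). So assume $\varepsilon<1$ and $\Delta^*>0$, and put

$$\theta=45DL\sqrt{N/H},\qquad b=10D\Delta^*,\qquad T_0=\lceil H^2\rceil.$$

Then $\theta<1/16$, $H\ge2D$, and $1+\log_2T_0\le L$. Call the sets $C(s,a)$ *valid* if each contains the true next-state distribution.

*Step 1: the range of the optimistic gain.* Suppose the sets are valid. Write $w=\inf W$ and $\rho_W=(1-\gamma)w$. We claim that

$$\rho_W\le\Delta^*\le8D\rho_W,\qquad \sup W-w\le10D\rho_W\le b.\tag{3}$$

Equation (2) gives $0\le W\le H\Delta^*$, so $\rho_W\le\Delta^*$. Since passing is allowed and the true dynamics are plausible, $\gamma^tW(x_t)$ is a supermartingale under $\mu$. Stop it on entering $X$, where $X$ is $X_*$ or one of the sets $X_s$, $s\in\mathcal S_+$. By Jensen's inequality,

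$$w\ge\gamma^D\inf_XW,\qquad\text{where }\gamma^D\ge1-D/H\ge\tfrac12.\tag{4}$$

On $X_*$ we have $W\ge\Delta^*/2+\gamma w$. Hence $(1-\gamma^{D+1})w\ge\Delta^*/4$. As $1-\gamma^{D+1}\le2D(1-\gamma)$, this gives $\Delta^*\le8D\rho_W$.

At a point $x$ with state $s$, the maximum in (2) over the menu entries equals $V^\mu(s)-U(x)+W(s)$. This is at least $W(s)$ for $x\in X_s$. So (4) gives, for $s\in\mathcal S_+$,

$$W(s)\le\frac{w}{1-D/H}\le w+2D\rho_W.$$

The same expression is always at most $\Delta^*+W(s)$. Passing, and every move at a state outside $\mathcal S_+$, contributes at most $\gamma\sup W$ to (2). Therefore

$$\sup W\le\Delta^*+\max_{s\in\mathcal S_+}W(s)\le w+10D\rho_W,$$

which proves (3).

Let $W^\sharp$ solve (2) when each $C(s,a)$ contains only the true distribution, and let $\rho=(1-\gamma)\inf W^\sharp$. By (1) and Bellman's optimality equation, $W^\sharp(s)=V^\sharp(s)-V^\mu(s)$. Applying (3) to $W^\sharp$ gives

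$$\Delta^*\le8D\rho,\qquad \rho H\le V^\sharp(s)-V^\mu(s)\le\rho H+10D\rho.\tag{5}$$

For any valid sets, monotonicity of (2) gives $W\ge W^\sharp$, and so $\rho_W\ge\rho$.

*Step 2: the gain from one planning step.* Suppose again that the sets are valid, and put $v=W-w$. At a point $x$, let a move with gap $g$ and a distribution $\tilde P$ attain the maximum in (2). Then

$$g=\rho_W+v(x)-\gamma\tilde Pv\ge-b.\tag{6}$$

Let $P$ be the true distribution of the next point after this move, and define

$$e=d(\tilde P,P),\qquad \sigma^2=\mathrm{Var}_P(v),\qquad u=\max\{0,\tilde Pv-Pv\},\qquad \zeta=P(v^2)-v(x)^2.$$

Since $v\ge0$, equation (6) implies

$$g\ge\rho_W+v(x)-Pv-u.\tag{7}$$

Apply the identity $\tilde P-P=(\sqrt{\tilde P}-\sqrt P)^2+2\sqrt P(\sqrt{\tilde P}-\sqrt P)$ to the function $v-Pv$. The Cauchy–Schwarz inequality gives

$$u\le be+2\sigma\sqrt e\le\frac{\theta\sigma^2}{b}+\frac{2be}{\theta}.\tag{8}$$

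Because $g\le\Delta^*$, inequality (7) also gives $v(x)-Pv\le\Delta^*+u$. Using (3),

$$\sigma^2=\zeta+\big(v(x)-Pv\big)\big(v(x)+Pv\big)\le\zeta+20D\rho_W(\Delta^*+u)\le\zeta+2b\rho_W+2bu.$$

Substituting (8), and using $1-2\theta\ge1/2$, we find

$$\frac{\sigma^2}{b}\le\frac{2\zeta}{b}+4\rho_W+\frac{8be}{\theta}.\tag{9}$$

Now insert (8) into (7). Write $-\theta\sigma^2/b$ as $\theta\sigma^2/b-2\theta\sigma^2/b$, and bound the last term by (9). Since $16\le2/\theta$, the result is

$$g\ge(1-8\theta)\rho_W+v(x)-Pv-\frac{4\theta\zeta}{b}+\frac{\theta\sigma^2}{b}-\frac{4be}{\theta}.$$

Let $\Phi=v+4\theta v^2/b$ and $\lambda=\theta/(4b)$. Then $0\le\Phi\le2b$. Also $\Phi$ is a 2-Lipschitz function of $v\in[0,b]$, so $\mathrm{Var}_P(\Phi)\le4\sigma^2$. We conclude that

$$g\ge(1-8\theta)\rho+\Phi(x)-P\Phi+\lambda\,\mathrm{Var}_P(\Phi)-\frac{4be}{\theta}.\tag{10}$$

*Step 3: three likely events.* The first event is that the sets are valid at all times before $T_0$. Regard the successive outcomes of each pair $(s,a)$ as an independent sequence drawn in advance from the true distribution $p$. There are at most $(|\mathcal S|\bar n)^k$ empirical distributions of $\bar n$ outcomes with support size $k$. Each such $q$ occurs with probability at most $\exp(-\bar n\,\mathrm{KL}(q\|p))$ (Cover and Thomas, 2006, Section 11.1), and $\mathrm{KL}(q\|p)\ge d(q,p)$. Summing over pairs, over $\bar n\le T_0$, and over $k$, the first event fails with probability at most

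$$|\mathcal S||\mathcal A|T_0\sum_{k\ge1}\big(|\mathcal S|T_0\exp(-L)\big)^k\le\frac1{8H^2}.$$

For the second event, let $\Gamma_t$ be the number of possible successors of $(s_t,a_t)$, and let $n_t$ be the number of earlier occurrences of that pair. Put

$$c_t=\min\Big\{2,\frac{8\Gamma_tL}{n_t+1}\Big\},$$

and let $\bar c_t$ be its expectation given the past and the move $m_t$. Summing a harmonic series for each pair gives $\sum_{t<T_0}c_t\le8NL^2$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar c_t/4-c_t/2)$ is a supermartingale. Except with probability $\exp(-L)$, therefore,

$$\sum_{t<T_0}\bar c_t\le16NL^2+4L\le20NL^2.\tag{11}$$

This controls the errors $e_t$ in (10). When the sets are valid, every member of $C(s_t,a_t)$ is within $c_t$ of the truth in $d$, by the triangle inequality for $\sqrt d$ and because $\bar n\ge(n_t+1)/2$. The option and action have the same distribution under $\tilde P$ and $P$. The two joint laws of option, action, next state, and termination are thus within $\bar c_t$ of each other. Mapping these variables to the next point cannot increase $d$, so $e_t\le\bar c_t$.

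For the third event, consider the planning steps at which the sets are valid. At each of them put $\xi_t=P_t\Phi_t-\Phi_t(x_{t+1})$. This has conditional mean zero, and $|\lambda\xi_t|\le1$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_t\big(\lambda\xi_t-\lambda^2\mathrm{Var}_{P_t}(\Phi_t)\big)$ is a non-negative supermartingale. By the maximal inequality, except with probability $\exp(-L)$, every partial sum satisfies

$$\sum_t\big(\xi_t-\lambda\,\mathrm{Var}_{P_t}(\Phi_t)\big)\le\frac L\lambda=\frac{4bL}{\theta}.\tag{12}$$

Let $\mathcal G$ be the intersection of the three events. Its probability is at least $1-1/H$.

*Step 4: the gain from all planning steps.* Divide the planning steps before $T_0$ into blocks of consecutive steps over which the sets $C(s,a)$ do not change. Each set changes at most $L$ times. At most $L$ spells of saving begin, because the $j$th lasts at least $2^j$ steps. So there are at most $3NL$ blocks. Within a block the terms $\Phi(x_t)-\Phi(x_{t+1})$ telescope to at least $-2b$.

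Suppose $\mathcal G$ holds and that $n$ planning steps precede a time $T\le T_0$. By (10), (11), and (12), their gaps sum to at least

$$(1-8\theta)\rho n-6bNL-\frac{4bL}{\theta}-\frac{80bNL^2}{\theta}\;\ge\;(1-8\theta)\rho n-Z,\qquad Z=\frac{900\,\Delta^*DNL^2}{\theta}.\tag{13}$$

In particular, planning never runs up a net debt greater than $Z$. The essential fact is that $Z/\Delta^*$ does not depend on the rewards.

*Step 5: the time spent saving.* Suppose $\mathcal G$ holds and the $j$th spell of saving begins before $T_0$. The earlier spells earned at least $(2^j-2)\Delta^*/2$, and planning cost at most $Z$. The refused move had gap at least $-b$, by (6). As that move would have made the balance negative,

$$(2^j-2)\Delta^*/2<Z+b.$$

Counting the opening as a trip, the number of trips begun before $T_0$ is therefore at most

$$4+4(Z+b)/\Delta^*\le5Z/\Delta^*.$$

Let $Y$ be the total duration of the first $\lfloor5Z/\Delta^*\rfloor$ trips, with trips that never begin counted as zero. Given the past, each trip lasts at most $D+1\le2D$ steps in expectation. This includes the opening, which ends no later than the move made on first entering $X_*$. Hence $E\{Y\}\le10DZ/\Delta^*$.

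*Step 6: the discounted gain.* Let $T\le T_0$. On $\mathcal G$, at least $T-Y$ of the first $T$ steps are planning steps, and all the others have non-negative gaps. So (13) gives $B_T\ge(1-8\theta)\rho(T-Y)-Z$. Outside $\mathcal G$, solvency gives $B_T\ge0$. By (5) we have $Z\le8D\rho Z/\Delta^*$, and so

$$E\{B_T\}\ge\rho\big[(1-8\theta-1/H)\,T-K\big],\qquad K=\frac{18DZ}{\Delta^*}=\frac{16200\,D^2NL^2}{\theta}.$$

The weights $(1-\gamma)\gamma^{T-1}$ in (1) form a distribution with mean $H$ and second moment at most $2H^2$. The times $T>T_0$ thus contribute at most 2 to its mean, and $B_T\ge0$ at those times. It follows that

$$V^\nu(s)-V^\mu(s)\ge\rho\big[(1-8\theta-1/H)(H-2)-K\big]\ge\rho\big[H-8\theta H-3-K\big].$$

Comparing with (5), and substituting the value of $\theta$,

$$V^\sharp(s)-V^\nu(s)\le\rho\big[8\theta H+10D+3+K\big]\le\rho H\Big(360+\frac{16213}{45}\Big)DL\sqrt{N/H}.$$

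The last expression is at most $\varepsilon\rho H$, and $\rho H\le V^\sharp(s)-V^\mu(s)$. $\diamond$

As one application, let the options be the primitive actions, with all of them on the menu. Theorem 2 then strengthens the classical policy improvement theorem. From the action values of a single irreducible policy $\pi$, an agent can guarantee $V^\pi$ while closing all but a fraction $\varepsilon$ of the distance to $V^*$.

## 6. The Limits of Improvement

We now show that the rate in Theorem 2 cannot be substantially improved. The result applies to all rules, safe or not, and uses only the menu $\{\mu(s,\cdot)\}$.

**Theorem 3 (Optimality of the Rate)** *Let $k=2^j\ge2$, $\ell=2j+6$, $D\ge8\ell$, and $\gamma\in(0,1)$. There are $k$ tasks with the same states, actions, rewards, Markov options, policy $\mu$, and values $Q^\mu$, each with $N\le25k$ and recurrence time $D$, and there is a starting state $s$, such that every rule $\nu$ satisfies, on at least one of the tasks,*

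$$\frac{V^\nu(s)-V^\mu(s)}{V^\sharp(s)-V^\mu(s)}\le1-\frac18\min\Big\{1,\;D\sqrt{\frac{k(1-\gamma)}{128\,\ell}}\Big\}.$$

**Proof:** The tasks are built from *nodes*. Each node has an entry state, whose only action leads to a decision state with actions 0 and 1. Both of these actions lead to entry states. All rewards are zero except those stated below for action 1.

At entry states $\mu$ starts the option `coast`, which moves to the decision state, takes action 0, and terminates. At decision states $\mu$ starts the one-step option that takes action 1. Whatever the transition probabilities, $V^\mu$ is zero at entry states. The gap of interrupting `coast` is then simply the reward of action 1.

Let $q=2\ell/D\le1/4$, and let $0<\eta\le1/4$. Play proceeds in rounds of $j+3$ nodes, or $\ell$ steps, starting from the entry state $s$ of a root node.

- At the root, action 0 leads into a corridor of $j+1$ nodes. The last of these leads to the *prize* node with probability $q$, and otherwise to the *blank* node.
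- At the root, action 1 has reward $-(1/2-q)\gamma^{\ell-2}$. It leads into a binary tree with $j+1$ levels, in which the actions select one of $k$ leaves.
- Each leaf leads to the prize with probability $1/2$, and otherwise to the blank. In task $i$, however, leaf $i$ leads to the prize with probability $1/2+\eta$.
- At the prize, action 1 has reward 1. The prize and the blank both lead back to the root.

There are $2k+j+3\le5k$ nodes, each with at most five transitions, so $N\le25k$. The only positive gap is at the prize. From any point, $\mu$ reaches it within $\ell+\ell/q\le D$ steps in expectation.

Number the rounds $n=0,1,\ldots$, and put $\kappa=\gamma^\ell$. In task $i$, let $f_{i,n}$ be the probability that the rule selects leaf $i$ in round $n$. That round contributes at most $\kappa^n\gamma^{\ell-1}(q+\eta f_{i,n})$ to (1), with equality if prizes are always collected. The ratio in the theorem is therefore at most

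$$\frac{q+\eta f_i}{q+\eta},\qquad\text{where } f_i=(1-\kappa)\sum_n\kappa^nf_{i,n}.$$

We bound $f_i$ by the usual argument for bandits (Auer et al., 2002). Compare task $i$ with the task in which every leaf has probability $1/2$. Each visit to leaf $i$ adds $-\frac12\ln(1-4\eta^2)\le4\eta^2$ to the relative entropy between the observations, and no other step adds anything. At most $n$ leaf visits precede round $n$. Pinsker's and Jensen's inequalities give

$$\frac1k\sum_if_{i,n}\le\frac1k+\eta\sqrt{2n/k}.$$

Under the weights $(1-\kappa)\kappa^n$, the mean of $n$ is $\kappa/(1-\kappa)\le H/\ell$. So some task has $f_i\le1/2+\eta\sqrt{2H/(k\ell)}$. Choose

$$\eta=\min\Big\{q,\sqrt{k\ell/(32H)}\Big\}.$$

Then $f_i\le3/4$, and the ratio is at most $1-\eta/(8q)$, which is the stated bound. $\diamond$

Since $\ell=O(\log k)$, Theorems 2 and 3 agree in $D$, $N$, and $\gamma$ up to logarithmic factors. In the worst case, exact safety costs no more than such factors.

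The same construction with a single leaf ($j=0$) illustrates why negative gaps must be allowed. Take $\eta=1/4$ and $q=12/D$, with $D\ge48$. A rule that interrupts only where the termination improvement theorem permits never pays at the root. Even if it knows the model, it obtains at most a fraction $q/(q+1/4)\le48/D$ of the available gain, for every $\gamma$. The fraction obtained by reinvestment tends to 1 as $\gamma\to1$.

The construction also shows that some recurrence assumption is needed. Take $q=0$, and let the leaf lead to the prize with probability either 0 or $3/4$. The two tasks have the same $Q^\mu$ and look alike until the first payment at the root. In the first task every payment is a pure loss. A rule that is safe on both tasks therefore never pays, and it gains nothing on the second.

## 7. Conclusion

The values of one policy tell an agent which interruptions are safe. They also give the exact price of every other interruption, so the gains from the first kind can pay for experiments with the second. In a recurrent task, this turns a guarantee of no loss into a guarantee of almost the largest possible gain, at nearly the best possible rate.

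The stronger conclusion has costs. The rule carries a balance and transition counts from one option to the next, so it is not a fixed set of termination conditions. It must also solve (2) whenever a count doubles. This is a finite planning problem for finitely many Markov options, but we make no computational claim for general semi-Markov ones. Our constants are not optimized, and when $\varepsilon\ge1$ only the original guarantee remains. We leave open whether $N$ can be replaced by $|\mathcal S||\mathcal A|$ when transitions are dense, and what the corresponding result is for episodic tasks.
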